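# The statistical price of gradient alignment in physics-informed kernel training

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed training is meant to recover a solution from fewer noisy observations than a purely data-driven fit needs. Conflict-gated gradient scaling (CGGS) stabilizes such training by keeping every update within a fixed angle of the data gradient. We determine the statistical cost of this property for kernel models with squared loss and Gaussian noise, with error measured at the $n$ observation sites.

Suppose the kernel eigenvalues decay like $j^{-b}$, $b>1$, and a linear physical law admits about $k^\nu$ of the first $k$ eigenmodes, $0<\nu<1$. Consider training paths that start at zero and keep cosine at least $\chi$ with the negative data gradient. Their minimax risk over the solutions in the kernel's unit ball has exact order

$$n^{-b/(b+\nu)}+\chi^{2b/(b-1)}\,n^{-b/(b+1)}.$$

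For fixed $\chi$, this is the rate obtained with no physics at all. Full-batch CGGS without momentum therefore loses the entire improvement in rate, even with exact physics and the best stopping time, whereas a large fixed weight retains it. For individual targets with spectral tail $k^{-a}$ and eigenvalues $j^{-b}$, we find the sharp threshold $a=2\chi b/(1+\chi)$ below which aligned paths cannot improve on the physics-free rate. The lower bounds extend, with $\chi$ reduced by a constant factor, to networks whose tangent kernel stays comparable to a fixed kernel.

## 1 Introduction

Epidemic surveillance produces few and noisy observations, while compartmental models strongly restrict the curves that can lie behind them. Physics-informed neural networks (PINNs) [2] exploit this by adding a differential equation residual to the data loss. In kernel models the benefit is well understood: a physical law can improve the rate at which the error decreases with the sample size [3–6].

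The two losses can be hard to optimize together. Proposed remedies balance their gradient magnitudes [7], remove conflicting components [8, 9], or switch off an auxiliary gradient when it opposes the main one [10]. For the susceptible-exposed-infected-removed (SEIR) model, Golooba and Woldegerima [1] introduced CGGS, which rescales the physics gradient and passes it through a cosine gate. They proved an $O(1/T)$ stationarity rate for the data loss, and they interpret the gated term as a regularizer that improves generalization.

Their theorem holds for an arbitrary physics gradient, so it cannot tell whether the physics is being used. This leaves open the question that motivates the method. Can an optimizer keep such a descent guarantee and still obtain the statistical benefit of the equation?

We answer this question for the whole class of training paths that stay aligned with the data gradient. The obstruction is that an aligned path cannot travel a given distance without achieving a fixed fraction of the loss reduction available within that distance. When most of the available reduction comes from noise, the path must fit the noise.

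The paper makes four contributions.

1. We prove a noise barrier for every kernel whose spectrum decays at least polynomially with exponent $b>1$ (Theorem 4.1). It needs alignment only on average, and it holds even for paths designed with knowledge of the true solution.
2. For polynomial spectra and linear laws diagonal in the kernel's eigenbasis, we find the minimax risk at every sample size and alignment level, up to constants (Theorem 4.3).
3. For individual targets with power-law tails, we locate the smoothness threshold at which aligned paths can begin to benefit from the physics (Theorem 4.5).
4. We separate momentum-free CGGS from fixed-weight training by a power of $n$. We also bound from below the signal-to-noise ratio that aligned training, started from zero, needs to recover a short SEIR outbreak (Section 5).

## 2 Mathematical formulation

### 2.1 The observations and the network

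We observe a function at $n$ fixed sites with independent Gaussian errors of variance $\varsigma^2$. All vectors of values are divided by $\sqrt n$, so the Euclidean norm $\|\cdot\|$ is the root mean square. Thus

$$y=u^*+\xi,\qquad \xi\sim\mathcal N(0,\tau I_n),\qquad \tau=\varsigma^2/n.$$

We take $\varsigma=1$ except in Sections 4.1 and 5.2. The predictions $u(\theta)\in\mathbb R^n$ are continuously differentiable in the parameters, and

$$\mathcal L_{data}(\theta)=f(u(\theta)),\qquad f(u)=\tfrac12\|u-y\|^2.$$

Fix a kernel matrix $K$ with eigenvalues $\mu_1\ge\dots\ge\mu_n>0$ and orthonormal eigenvectors $\phi_j$. Write $v_j=\langle v,\phi_j\rangle$ and

$$\|v\|_K^2=\sum_j\mu_jv_j^2,\qquad \|v\|_H^2=\sum_j v_j^2/\mu_j.$$

Let $P_k$ project onto the first $k$ eigenvectors, with $P_k=I$ for $k\ge n$. In the *linear model* $u=K^{1/2}\theta$, the parameter norm is $\|u\|_H$ and the data gradient has norm $\|u-y\|_K$.

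**Assumption 2.1 (Spectral decay).** For some $b>1$ and $A\ge1$, we have $\mu_j\le A(k/j)^b\mu_k$ whenever $k\le j$.

Exponentially decaying spectra satisfy this for every $b$. Nonlinear networks enter through the next condition.

**Assumption 2.2 (Comparable tangent kernel).** For some $B\ge1$, the Jacobian $\mathbf J=\partial u/\partial\theta$ satisfies $B^{-1}K\preceq\mathbf J\mathbf J^\top\preceq BK$ along the run.

The linear model has $B=1$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $A$, $b$ and the exponent $\nu$ below.

### 2.2 The physical constraint

The noise barrier places no condition on the physics. To state exact rates we use a linear law.

**Assumption 2.3 (Linear physics).** The solutions form the space $V=\operatorname{span}\{\phi_j:j\in\mathcal J\}$. For some $b>1$, $\nu\in(0,1)$ and all $1\le k\le n$,

$$A^{-1}k^{-b}\le\mu_k\le Ak^{-b},\qquad A^{-1}k^\nu\le\#(\mathcal J\cap[1,k])\le Ak^\nu.$$

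The target class is $\mathcal U=\{u^*\in V:\|u^*\|_H\le1\}$.

This implies Assumption 2.1 with constant $A^2$. For an example, take trigonometric polynomials on a square grid in the two-dimensional torus, with kernel eigenvalue $(1+|\omega|^2)^{-b}$ at frequency $\omega$. The transport equation $\partial_tu+\partial_xu=0$ selects the frequencies $\omega_1=-\omega_2$, and the wave equation selects $\omega_1=\pm\omega_2$. Both have $\nu=1/2$.

### 2.3 The gated update

Let $\mathbf g_{data}$ and $\mathbf g_{phy}$ be the two full-batch gradients and $S_{cos}$ their cosine. Throughout, CGGS means the instantaneous rule analyzed in [1]:

$$\theta\leftarrow\theta-\eta\,\mathbf d,\qquad \mathbf d=\mathbf g_{data}+\frac{\|\mathbf g_{data}\|}{\|\mathbf g_{phy}\|+\epsilon}\,\frac{\mathbf g_{phy}}{1+e^{-\kappa S_{cos}}},\qquad\kappa\ge0,\ \epsilon>0.\tag{1}$$

The second term is zero if either gradient vanishes.

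## 3 Gradient alignment and spectral analysis

### 3.1 The alignment regimes

A *path* is a Lipschitz map $u:[0,T]\to\mathbb R^n$. Its gradient-weighted length, a length of Agmon type, is

$$\mathcal E(u)=\int_0^T\|u-y\|_K\,\|u'\|_H\,dt.$$

For $\chi\in(0,1]$ we distinguish two properties.

- **$\chi$-aligned:** $-\frac{d}{dt}f(u)\ge\chi\|u-y\|_K\|u'\|_H$ almost everywhere. In the linear model, this says that the velocity has cosine at least $\chi$ with $-\mathbf g_{data}$.
- **$\chi$-aligned on average:** $f(u(0))-f(u(T))\ge\chi\,\mathcal E(u)$. Such a path may increase the loss part of the time.

The first property implies the second on every subinterval. The gradient flow $u(t)=(I-e^{-tK})y$ is $1$-aligned.

**Proposition 3.1 (Descent guarantees imply alignment).** *Let $\mathcal L_{data}$ be $L$-smooth. Join successive parameter iterates by segments, and let Assumption 2.2 hold along them.*

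*(a) For any physics loss and $\eta\le1/(4L)$, the predictions of CGGS form a $\chi$-aligned path with $\chi=B^{-1}\cos(\pi/4+\arcsin 2\eta L)>1/(4B)$.*

*(b) The same holds with $\chi=c_1/(3c_2B)$ for any updates satisfying $\langle\mathbf d,\mathbf g_{data}\rangle\ge c_1\|\mathbf g_{data}\|^2$ and $\|\mathbf d\|\le c_2\|\mathbf g_{data}\|$, where $0<c_1\le c_2$ and $\eta\le c_1/(2c_2^2L)$.*

*Proof.* Write $\mathbf g=\mathbf g_{data}$. If $S_{cos}\ge0$, the second term in (1) has norm at most $\|\mathbf g\|$ and nonnegative inner product with $\mathbf g$. If $S_{cos}<0$, it has norm at most $\|\mathbf g\|/2$. In both cases $\mathbf d$ lies within angle $\pi/4$ of $\mathbf g$. Along the step the gradient changes by at most $2\eta L\|\mathbf g\|$, so it turns by at most $\arcsin2\eta L\le\pi/6$.

In (b), the gradient along the step has norm at most $\frac32\|\mathbf g\|$, and its inner product with $\mathbf d$ is at least $c_1\|\mathbf g\|^2/2$.

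These bounds give the cosines in parameter space. Assumption 2.2 gives $\|u-y\|_K\le\sqrt B\,\|\nabla\mathcal L_{data}\|$ and $\|u'\|_H\le\sqrt B\,\|\theta'\|$, which accounts for the factor $B$. ∎

### 3.2 Forced loss reduction

Let

$$\Phi(\rho)=f(u(0))-\min_{\|w\|_H\le\rho}f(u(0)+w)$$

be the largest loss reduction available within distance $\rho$ of the start.

**Lemma 3.2 (Forced reduction).** *If a path is $\chi$-aligned on average and $R=\|u(T)-u(0)\|_H$, then*

$$f(u(0))-f(u(T))\ge\frac\chi6\,\Phi(R).$$

*Proof.* Since $f$ is convex, $\Phi$ is concave, nondecreasing and Lipschitz, with $\Phi(0)=0$. Let $\|u-u(0)\|_H=\rho>0$, and let $z$ minimize $f$ on the ball of radius $2\rho$ about $u(0)$. Then

$$\rho\,\Phi_+'(2\rho)\le\Phi(2\rho)-\Phi(\rho)\le f(u)-f(z)\le\langle u-y,u-z\rangle\le3\rho\,\|u-y\|_K.$$

The distance from the start takes every value in $[0,R]$ and changes at speed at most $\|u'\|_H$. Hence

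$$\mathcal E(u)\ge\frac13\int_0^R\Phi'_+(2\rho)\,d\rho=\frac{\Phi(2R)}6\ge\frac{\Phi(R)}6.\qquad∎$$

## 4 Main results: the price of alignment

### 4.1 The noise barrier

Put $p=2b/(b-1)$. Let $k(R)$ be the largest $k\le n$ with $\mu_kR^2\ge k\tau$, or zero if there is none. The quantity $\tau k(R)$ is the usual variance of kernel regression on a ball of radius $R$ when no physics is available.

For an integer $m\ge1$, define the event

$$\Omega_m=\{k\tau/2\le\|P_k\xi\|^2\le2k\tau\ \text{ for all } m\le k\le n\}.$$

A chi-squared variable with $k$ degrees of freedom leaves $[k/2,2k]$ with probability at most $2e^{-k/16}$. Therefore $\mathbb P(\Omega_m)\ge1-Ce^{-m/16}$.

**Theorem 4.1 (Noise barrier).** *Let Assumption 2.1 hold. On $\Omega_m$, the following is true simultaneously for all $\chi\in(0,1]$ and all paths that are $\chi$-aligned on average. If $R=\|u(T)-u(0)\|_H$ satisfies $k(R)\ge m$, then*

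$$\max\{\|u(0)-u^*\|^2,\ \|u(T)-u^*\|^2\}\ge c\,\chi^p\,\tau\,k(R).$$

*Proof.* Write $k=k(R)$ and $v=u(T)-u(0)$, and let $\delta^2$ be the maximum on the left. We may assume $\delta^2<k\tau/8$.

The vector $w=P_k\xi/2$ satisfies $\|w\|_H^2\le k\tau/(2\mu_k)\le R^2$. Thus

$$\Phi(R)\ge\langle w,\xi+u^*-u(0)\rangle-\tfrac12\|w\|^2\ge\tfrac14\|P_k\xi\|^2-\tfrac12\delta^2\ge k\tau/16.$$

Lemma 3.2 and an expansion of the squares give

$$\chi k\tau/96\le f(u(0))-f(u(T))\le\tfrac12\delta^2+\langle v,\xi\rangle.\tag{2}$$

Let $\Lambda\ge2$ and $l=\lceil\Lambda k\rceil$. Since $\|v\|\le2\delta$,

$$\langle v,\xi\rangle\le4\delta\sqrt{\Lambda k\tau}+R\,\|(I-P_l)\xi\|_K.$$

The last term vanishes if $k=n$. Otherwise $\mu_{k+1}R^2<(k+1)\tau$. Summing over the ranges $(2^il,2^{i+1}l]$ and using Assumption 2.1,

$$R^2\|(I-P_l)\xi\|_K^2\le A\mu_{k+1}R^2\sum_{i\ge0}\Big(\frac{k+1}{2^il}\Big)^b2^{i+2}l\tau\le C\Lambda^{1-b}(k\tau)^2.$$

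Choose $\Lambda=C'\chi^{-2/(b-1)}$ with $C'$ so large that the square root of this bound is at most $\chi k\tau/192$. Then (2) gives $\chi k\tau/192\le5\delta\sqrt{\Lambda k\tau}$. Hence $\delta^2\gtrsim\chi^2k\tau/\Lambda\asymp\chi^pk\tau$. ∎

The event $\Omega_m$ does not depend on the path. The theorem therefore covers any physics loss, any stopping rule, and even an optimizer that is told $u^*$ and $\xi$.

#### 4.1.1 Differentiation from prior art

- **Vs. convergence theorems for gates [1, 10] and alignment conditions [11, 12].** These bound an optimization error from above. We use the same kind of hypothesis to bound a statistical error from below.
- **Vs. physics-informed rates [3–6].** These concern penalized estimators or the infimum over all estimators. We find what remains of the improvement when the route to the estimator is constrained.
- **Vs. early stopping [13–15].** The comparison between gradient descent and norm-constrained fitting is known, and it is the idea behind Lemma 3.2. Here the comparison covers every aligned path, however it is steered.

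### 4.2 The exact trade-off

A *procedure* assigns to each $y$ a path starting at $0$, and its estimate is the endpoint. It may use $K$ and $V$. Its risk is $\sup_{u^*\in\mathcal U}\mathbb E\|u(T)-u^*\|^2$. Let $\mathcal R(n,\chi)$ be the infimum of this risk over $\chi$-aligned procedures. Let $\mathcal R_{av}(n,\chi)\le\mathcal R(n,\chi)$ be the infimum when alignment is required only on average. Set

$$k_0=n^{1/(b+1)},\qquad\varepsilon_0=k_0/n=k_0^{-b}.$$

To match Theorem 4.1 we need a path that avoids the noise as far as possible. Our path first fits the low-frequency noise, which makes the gradient small, and stores the removed residual energy in an unused direction. It then moves to the physical solution. Finally it spends the stored energy to undo the fit of the noise.

**Lemma 4.2 (An optimal aligned path).** *Let Assumption 2.3 hold. There are $c,\varrho_0>0$ such that the following is true for large $n$. If $\ell$ is a power of two with $k_0/\varrho_0\le\ell\le n^{1/(b+\nu)}$, then some $c(k_0/\ell)^{(b-1)/2}$-aligned procedure has risk at most $C\ell^{-b}$.*

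*Proof.* Replace $\mu_j$ by $2^{-ib}$ on each block $2^i\le j<2^{i+1}$. This changes both norms, and hence the alignment, by bounded factors. Put

$$\varrho=k_0/\ell,\qquad m=n\ell^{-b}=\varrho^bk_0,\qquad t_0=m^b,\qquad t_1=k_0^b.$$

Note that $m\ge n^{\nu/(b+\nu)}\ge\ell^\nu$.

Split $y=s+\zeta+w+z$ by coordinates. The vector $s$ contains the indices $j<\ell$ in $\mathcal J$, and $\zeta$ the other indices $j<\ell$. The vector $w$ contains $\ell\le j<2\ell$, and $z$ the rest. Thus $\zeta$ is pure noise. With probability at least $1-Ce^{-cm}$,

$$\|s\|_H\lesssim1,\quad\|w\|^2\asymp\frac\ell n,\quad\|w+z\|_K\lesssim\varepsilon_0,\quad\|P_k\zeta\|^2\asymp\frac kn\ \ \Big(\frac m2\le k<\ell\Big).\tag{3}$$

These are chi-squared bounds. The noise in $s$ has $O(m)$ coordinates, so its squared norm is $O(\ell^{-b})$. The signal in $w$ has squared norm $O(\varrho^{b+1}\ell/n)$. The third quantity is $O(\ell^{-b}+\sqrt{\ell^{1-b}/n})$. The last bound uses $\nu<1$.

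Condition (3) depends only on $y$. When it fails we use the constant path, which adds $O(e^{-cm})=O(\ell^{-b})$ to the risk. Assume from now on that it holds.

Define $D(t)=\|\zeta\|^2-\|e^{-tK}\zeta\|^2$ and $G(t)=\|e^{-tK}\zeta\|_K$, so that $D'=2G^2$. For $t_0\le t\le t_1$,

$$D(t)\asymp tG(t)^2\asymp t^{1/b}/n.\tag{4}$$

Indeed, both quantities are at most $2\sum_j\min(1,t\mu_j)\zeta_j^2\lesssim t^{1/b}/n$. For the lower bounds, keep only the indices $t^{1/b}<j\le C't^{1/b}$ with $C'$ a large constant. These lie below $\ell$ if $\varrho_0$ is small. In particular $D(t_0)\asymp\varrho^b\varepsilon_0=\ell^{-b}$ and $D(t_1)\asymp G(t_1)\asymp\varepsilon_0$. Since $G$ is nonincreasing, $\|w+z\|_K\lesssim G(t)$ on $[0,t_1]$.

In each block with $4\le2^i<\ell$, choose measurably a unit vector $v^{(i)}$ orthogonal to $s$ and $\zeta$. For $t=2^{b(i+x)}\in[t_0,t_1]$ with $0\le x\le1$, put

$$v(t)=\cos(\pi x/2)\,v^{(i)}+\sin(\pi x/2)\,v^{(i+1)}.$$

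Since $K$ is scalar on blocks, this unit vector is orthogonal to $w$, to $z$, and to $e^{-t'K}s$ and $e^{-t'K}\zeta$ for every $t'$. It satisfies $\|v\|_K+\|v'\|_H\lesssim t^{-1/2}$ and $\|v\|_H\lesssim t^{1/2}$. By (4), any amplitude with $|\alpha|\le2\sqrt D$ and $|\alpha'|\le2(\sqrt D)'$ obeys

$$\|\alpha v\|_K+\|(\alpha v)'\|_H\lesssim G.\tag{5}$$

Let $\omega=c_1\varrho^{(b-1)/2}$ with $c_1$ small. We specify the residual $r=y-u$ in three phases and check that each is $c\omega$-aligned.

*Phase 1 (Fitting).* For $0\le t\le t_1$, let

$$r=e^{-tK}(s+\zeta)+w+z+\alpha_1v,\qquad\alpha_1=(1-\omega)\big(\sqrt{D(t)}-\sqrt{D(t_0)}\big)_+.$$

The last term is absent for $t\le t_0$. With $\hat G=\|e^{-tK}(s+\zeta)\|_K\ge G$, the loss decreases at rate $\hat G^2-\alpha_1\alpha_1'\ge\omega\hat G^2$. By (5), both $\|r\|_K$ and $\|r'\|_H$ are $O(\hat G)$.

*Phase 2 (Translation).* Let $h=\varrho^{(b+1)/2}\le1/2$. For $0\le x\le1$, let

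$$r=(1-x)e^{-t_1K}s+e^{-t_1K}\zeta+(1-hx)w+z+\alpha_2(x)v(t_1),$$

where $\alpha_2$ moves affinely from $\alpha_1(t_1)$ to $(1+\omega)\sqrt{D(t_1)}$. The loss decreases at rate at least

$$\tfrac12h\|w\|^2-\alpha_2\alpha_2'\ge\big(c\varrho^{(b-1)/2}-C\omega-C\varrho^{b/2}\big)\varepsilon_0\ge\omega\varepsilon_0,$$

provided $c_1$ and $\varrho_0$ are small. Since $\|e^{-t_1K}s\|_K\le\|s\|_H/t_1$, we have $\|r\|_K\lesssim\varepsilon_0$. Each of $\|s\|_H$, $h\|w\|_H$ and $\alpha_2'\|v(t_1)\|_H$ is $O(1)$, so $\|r'\|_H\lesssim1$.

*Phase 3 (Unfitting).* Let $t$ run backwards from $t_1$ to $t_0$, with

$$r=e^{-tK}\zeta+(1-h)w+z+(1+\omega)\sqrt{D(t)}\,v(t).$$

Here $\|r\|^2$ equals a constant plus $(2\omega+\omega^2)D(t)$. The loss therefore decreases at rate at least $2\omega G^2$, while $\|r\|_K$ and $\|r'\|_H$ are $O(G)$.

The phases join continuously. The path starts at $0$ and ends at

$$s+(I-e^{-t_0K})\zeta+hw-(1+\omega)\sqrt{D(t_0)}\,v(t_0).$$

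The second term has squared norm at most $D(t_0)$, so each of the last three has squared norm $O(\ell^{-b})$. Finally, $\mathbb E\|s-u^*\|^2\lesssim\ell^\nu/n+\ell^{-b}\lesssim\ell^{-b}$. ∎

**Theorem 4.3 (Alignment versus accuracy).** *Let Assumption 2.3 hold. For large $n$, uniformly in $\chi\in(0,1]$,*

$$\mathcal R_{av}(n,\chi)\asymp\mathcal R(n,\chi)\asymp n^{-b/(b+\nu)}+\chi^{2b/(b-1)}\,n^{-b/(b+1)}.$$

*Moreover, when the second term is the larger, there is a target $u^*\in\mathcal U$ with the following property. With probability at least $1-Ce^{-ck_0}$, every path from $0$ that is $\chi$-aligned on average ends with squared error at least $c\chi^p\varepsilon_0$.*

*Proof.* *Upper bound.* Gradient flow stopped at time $t$ has risk at most $C(1/t+t^{1/b}/n)$, which is $O(\varepsilon_0)$ for $t=k_0^b$. This settles all $\chi$ above a fixed positive constant. For smaller $\chi$, apply Lemma 4.2 with the largest power of two satisfying

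$$\ell\le\min\{n^{1/(b+\nu)},\ k_0(c/\chi)^{2/(b-1)}\}.$$

*First term of the lower bound.* This is the standard hypercube argument [16]. Give $u^*$ independent uniform coordinates $\pm cn^{-1/2}$ on $\mathcal J\cap[1,n^{1/(b+\nu)}]$ and zeros elsewhere. For small $c$ these targets lie in $\mathcal U$. Each coordinate has Bayes risk of order $1/n$, for a total of order $n^{-b/(b+\nu)}$.

*Second term.* Assume it is the larger. We have $k(1/2)\asymp k_0$. By Theorem 4.1 there is $c_0>0$ such that, on $\Omega_{k(1/2)}$, every admissible path with $\|u(T)\|_H\ge1/2$ has squared error at least $c_0\chi^p\varepsilon_0$ at one of its ends.

By Assumption 2.3, $\mathcal J$ meets every interval $[k,Ck]\subset[1,n]$. We can therefore choose $j\in\mathcal J$ with

$$c\chi^p\varepsilon_0\le\mu_j<c_0\chi^p\varepsilon_0.$$

The required index is $O(n^{1/(b+\nu)})=o(n)$, so it is in range. Take $u^*=\sqrt{\mu_j}\,\phi_j$. If $\|u(T)-u^*\|^2\le\mu_j/4$, then $\|u(T)\|_H\ge1/2$, while both ends have squared error at most $\mu_j$. This is a contradiction. ∎

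**Remark 4.4 (Critical alignment).** The physics-informed rate is attainable exactly when

$$\chi\lesssim n^{-\frac{(b-1)(1-\nu)}{2(b+1)(b+\nu)}}.$$

An optimizer that attains it must be allowed, as $n$ grows, to move almost orthogonally to the data gradient on average.

### 4.3 Individual targets

The hard target in Theorem 4.3 shrinks with $n$, as is usual for minimax bounds. A target of unit size offers a large initial loss, which an aligned path might spend on following the physics. We now determine when this is possible.

Say that $u^*$ has *tail exponent* $a>0$ if

$$\|u^*\|^2\le A,\qquad\|(I-P_k)u^*\|^2\le Ak^{-a}\ \ (k\ge1),\qquad\|(I-P_k)u^*\|^2\ge A^{-1}k^{-a}\ \ (1\le k\le n/A).$$

Without physics, the estimate $P_ky$ attains squared error of order $\varepsilon_*=n^{-a/(a+1)}$ at $k=k_*=\lceil n^{1/(a+1)}\rceil$. If $u^*\in V$, projecting also onto $V$ and retuning $k$ gives $n^{-a/(a+\nu)}$. In this subsection, constants may also depend on $a$ and $\chi$.

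**Theorem 4.5 (Smoothness threshold).** *Fix $\chi\in(0,1)$, let $u^*$ have tail exponent $a$, and let $n$ be large.*

*(a) Let Assumption 2.1 hold and $a<2\chi b/(1+\chi)$. With probability at least $1-Ce^{-ck_*}$, every $\chi$-aligned path from $0$ satisfies $\|u(t)-u^*\|^2\ge c\,n^{-a/(a+1)}$ at all times.*

*(b) Let Assumption 2.3 hold with $\mu_j=j^{-b}$, let $u^*\in V$, and let $a>2\chi b/(1+\chi)$. There are $\delta'>0$ and a $\chi$-aligned procedure, not depending on $u^*$, whose squared error is at most $n^{-a/(a+1)-\delta'}$ with probability at least $1-2/n$.*

The proof of (a) controls a product of powers of the norm and the loss. This device is borrowed from the analysis of greedy algorithms [17].

*Proof of (a).* Alignment is unchanged when $K$ is multiplied by a positive scalar, so assume $\mu_{k_*}=k_*^{-b}$. Then $\mu_j\ge j^{-b}/A$ for $j\le k_*$, and $\mu_j\le Aj^{-b}$ for $j\ge k_*$. Work on the intersection of $\Omega_{k_*}$ with the event

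$$|\langle\xi,(I-P_k)u^*\rangle|\le\sqrt{\varepsilon_*}\,\|(I-P_k)u^*\|\quad\text{for all }0\le k\le n.$$

The latter fails with probability at most $2(n+1)e^{-n\varepsilon_*/2}$. Since $a<b$, dyadic summation gives

$$\|P_Ju^*\|_H^2\lesssim J^{b-a}\ \ (J\le k_*),\qquad\|(I-P_k)\xi\|_K^2\lesssim k^{1-b}/n\ \ (k\ge k_*).\tag{6}$$

Along the path, write

$$e=u-u^*,\qquad F=f(u)-f(u^*)=\tfrac12\|e\|^2-\langle e,\xi\rangle,\qquad\rho=\|u\|_H,\qquad q=\frac{b-a}{2a}.$$

The function $F$ is nonincreasing, and $F(0)\asymp1$. The hypothesis on $a$ says that $(1-\chi)/(4\chi)<q$. Fix $\delta\in(0,1/6]$ with

$$\frac{1-\chi+2\delta}{2\chi(2-6\delta)}\le q.\tag{7}$$

We choose a large constant $M$, and then a large constant $\Lambda$.

*Step 1: noise is negligible while $F$ is large.* Suppose $F\ge\Lambda\varepsilon_*$ and $\rho F^q\le2M$. Put $k=\lfloor\delta^2nF/2\rfloor$, which is at least $k_*$. Splitting $e$ at index $k$ and using (6),

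$$|\langle e,\xi\rangle|\le\delta\|e\|\sqrt F+C_\delta M\big(nF^{(a+1)/a}\big)^{-b/2}F+\sqrt A\,\varepsilon_*\le\delta\|e\|\sqrt F+\delta F.$$

The last inequality holds for large $\Lambda$, because $nF^{(a+1)/a}\ge\Lambda$. Since $\|e\|^2=2F+2\langle e,\xi\rangle$, it follows that

$$F\le\|e\|^2\le4F,\qquad|\langle e,\xi\rangle|\le3\delta F.\tag{8}$$

*Step 2: the norm grows slowly.* Suppose in addition that $\rho F^q\ge M$. Let $J=\lceil(A/(\delta^2F))^{1/a}\rceil$, which is at most $k_*$ when $\Lambda\ge A/\delta^2$. Then $\|(I-P_J)u^*\|\le\delta\sqrt F$. By (6), $\|P_Ju^*\|_H\le C_\delta F^{-q}\le\delta\rho$ for large $M$. Writing $u=e+P_Ju^*+(I-P_J)u^*$ and using (8), we obtain

$$\langle u-y,u\rangle\ge(2-6\delta)F-\delta\rho\,\|u-y\|_K.\tag{9}$$

Set $\theta=K^{-1/2}u$, $\hat\theta=\theta/\rho$ and $\mathbf g=K^{1/2}(u-y)$. Because $2\hat\theta\hat\theta^\top-I$ is an isometry, we have Buzano's inequality

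$$2\langle\mathbf g,\hat\theta\rangle\langle\theta',\hat\theta\rangle\le\|\mathbf g\|\|\theta'\|+\langle\mathbf g,\theta'\rangle.$$

Here $\langle\theta',\hat\theta\rangle=\rho'$ and $\langle\mathbf g,\theta'\rangle=F'$, and alignment gives $\|\mathbf g\|\|\theta'\|\le-F'/\chi$. Whenever $\rho'>0$, multiplying (9) by $\rho'/\rho$ yields

$$(2-6\delta)F\,\frac{\rho'}\rho\le\Big(\frac12+\delta\Big)\|\mathbf g\|\|\theta'\|+\frac{F'}2\le-F'\,\frac{1-\chi+2\delta}{2\chi}.$$

By (7), $(\rho F^q)'\le0$. This is also true when $\rho'\le0$. The product starts at zero and cannot increase while it lies in $[M,2M]$. Hence $\rho F^q\le M$, and (8) holds, for as long as $F\ge\Lambda\varepsilon_*$.

*Step 3: the barrier limits the remaining travel.* Consider a time $t$ with $\|e(t)\|^2\le\varepsilon_*$. At all other times there is nothing to prove. By (8), $F(t)<\Lambda\varepsilon_*$, so $F=\Lambda\varepsilon_*$ at an earlier time $t'$. At that time

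$$\|e(t')\|^2\le4\Lambda\varepsilon_*,\qquad\rho(t')^2\lesssim\varepsilon_*^{-2q}\asymp\varepsilon_*/\mu_{k_*}.$$

Let $m=C_1k_*$, with the integer $C_1$ so large that the bound $c\chi^pm/n$ from Theorem 4.1 exceeds $4\Lambda\varepsilon_*$. Applied on $[t',t]$, that theorem forces $\mu_m\|u(t)-u(t')\|_H^2<m/n$. Thus $\|u(t)\|_H^2\lesssim\varepsilon_*/\mu_m$. For $k=C_2m$,

$$\|e(t)\|\ge\|(I-P_k)u^*\|-\sqrt{\mu_k}\,\|u(t)\|_H\ge\big(c\,C_2^{-a/2}-C\,C_2^{-b/2}\big)\sqrt{\varepsilon_*}.$$

Since $a<b$, the bracket is positive for a large constant $C_2$. ∎

*Proof of (b).* Choose $\chi_1\in(\chi,1)$ with $\vartheta:=2\chi_1/(1+\chi_1)<a/b$. We build a slowly decaying residual whose gradient pays for the move to the physical solution.

Let $\mathcal M\psi=x\psi'+(x-\vartheta/2)\psi$. For $\alpha=1/(1+\chi_1)$ and $\psi_0(x)=x^\alpha e^{-\chi_1x}$, we have $\mathcal M\psi_0=(1-\chi_1)(x+\alpha)\psi_0$. Gamma integrals give

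$$\frac{\int_0^\infty(\mathcal M\psi_0)^2x^{-2}\,dx}{\int_0^\infty\psi_0^2\,dx}=(1-\chi_1)^2\Big(1+2\chi_1+\frac{2\chi_1^2}{1-\chi_1}\Big)=1-\chi_1^2.$$

As $\alpha>1/2$, cutting off near $0$ and $\infty$ gives $\psi\in C_c^\infty(0,\infty)$ whose ratio is still below $1-\chi^2$. Define

$$Z(t)=t^{-\vartheta/2}\sum_{j\notin\mathcal J}j^{-1/2}\,\psi(tj^{-b})\,\phi_j.$$

The quantities $t^{1+\vartheta}\|Z'+KZ\|_H^2$ and $t^{1+\vartheta}\|Z\|_K^2$ are Riemann sums for $1/b$ times the two integrals with $\psi$ in place of $\psi_0$. Omitting $\mathcal J$ does not affect their limits, because $\nu<1$. So there are constants $t_0$ and $\upsilon<\sqrt{1-\chi^2}$ such that

$$\|Z'+KZ\|_H\le\upsilon\|Z\|_K,\qquad\|Z\|_K^2\asymp t^{-1-\vartheta}\qquad(t_0\le t\le k_*^b).\tag{10}$$

For a small $\delta>0$, put $J=\lceil k_*^{1+\delta}\rceil$, $t_1=k_*^{b(1-2\delta)}$ and $T=k_*^{b(1-\delta)}$. Let $s$ be the projection of $y$ onto the modes in $\mathcal J\cap[1,J]$, and let $\Theta(x)=\min\{(x-1)_+,1\}$. With a small constant $\iota>0$, define the residual $r=y-u$ by

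$$r(t)=e^{-tK}\big(y-\Theta(t/t_1)s\big)+\iota\,\Theta(t/t_0)Z(t),\qquad0\le t\le2t_1,$$

and by $r'=-Kr$ on $[2t_1,T]$. If this path is not $\chi$-aligned, the procedure uses the constant path.

A velocity within relative distance $\sqrt{1-\chi^2}$ of the negative gradient has cosine at least $\chi$ with it. So alignment follows from

$$\|r'+Kr\|_H\le\sqrt{1-\chi^2}\,\|r\|_K.\tag{11}$$

We verify (11) on the event $\max_j\xi_j^2\le4(\log n)/n$, which has probability at least $1-2/n$. Outside $[t_0,2t_1]$, its left side is zero.

On $[t_0,2t_0]$, the left side is $O(\iota)$. The tail bounds give $\|P_ku^*\|\gtrsim1$ for some constant $k$. The coordinates in $\mathcal J$ therefore give $\|r\|_K\gtrsim1$, and (11) holds for small $\iota$.

On $[2t_0,2t_1]$, the inequality $b\vartheta<a$ gives, uniformly in $t$,

$$\|e^{-tK}\xi\|_K^2\lesssim t^{1/b-1}(\log n)/n=o(t^{-1-\vartheta}).$$

The coordinates outside $\mathcal J$ thus give $\|r\|_K\ge(1-o(1))\,\iota\|Z\|_K$. Also, for small $\delta$,

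$$\|s\|_H^2\lesssim\big(J^{(b-a)_+}+J^{b+\nu}/n\big)\log n=o(t_1^{1-\vartheta}),$$

because $(b-a)_+$ and $b+\nu-a-1$ are both less than $b(1-\vartheta)$. The term containing $s$ contributes to the left side of (11) only on $[t_1,2t_1]$, and there it contributes at most $\|s\|_H/t_1=o(\|Z\|_K)$. Now (10) gives (11).

The endpoint is

$$s+(I-e^{-TK})(y-s)-\iota e^{-(T-2t_1)K}Z(2t_1).$$

Since $\psi$ has compact support in $(0,\infty)$, the last term has norm $O(e^{-cT/t_1})$. The squared error is therefore at most a constant times

$$J^{-a}+(J^\nu+T^{1/b})(\log n)/n+e^{-cT/t_1}.$$

If also $\nu(1+\delta)<1$, this is smaller than $\varepsilon_*$ by a power of $n$. ∎

**Remark 4.6 (Range for CGGS).** In the linear model, Proposition 3.1 gives $\chi\to1/\sqrt2$ as $\eta L\to0$. Part (a) thus covers every $a\le0.82\,b$ for small steps and any gate sharpness. For an exponentially decaying spectrum, $b$ is arbitrary, so part (a) covers every tail exponent and every fixed $\chi>0$.

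## 5 Consequences and discussion

### 5.1 Gated vs. fixed weights

**Corollary 5.1.** *Consider the linear model under Assumption 2.3, started at $\theta=0$. Let $\mathcal L_{phy}=\frac12\sum_{j\notin\mathcal J}\pi_ju_j^2$ with all $\pi_j>0$, and let $n$ be large.*

*(a) The predictions $u^{(i)}$ of CGGS with $0<\eta\le1/(4\mu_1)$ satisfy*

$$\sup_{u^*\in\mathcal U}\mathbb E\inf_{i\ge0}\|u^{(i)}-u^*\|^2\asymp n^{-b/(b+1)}.$$

*(b) Gradient flow on $\mathcal L_{data}+\lambda\mathcal L_{phy}$ with a fixed weight $\lambda\ge\sqrt n/\min_j\pi_j$, stopped at $t=n^{b/(b+\nu)}$, has risk $O(n^{-b/(b+\nu)})$.*

*Proof.* The lower bound in (a) follows from Proposition 3.1 and the last statement of Theorem 4.3.

For the upper bound we use the argument of [15]. Let $x=\theta-K^{-1/2}u^*$ and $e=u-u^*$. Convexity gives $\langle\mathbf g_{phy},x\rangle\ge0$, and $\|\mathbf d\|\le2\|\mathbf g_{data}\|$. One step therefore changes $\|x\|^2$ by at most

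$$-2\eta\big(\|e\|^2-\langle e,\xi\rangle-2\eta\|\mathbf g_{data}\|^2\big).$$

The step-size condition gives $2\eta\|\mathbf g_{data}\|^2\le\frac34\|e\|^2+\frac3{2\mu_1}\|\xi\|_K^2$. While $\|x\|\le1$, splitting $\langle e,\xi\rangle$ at $k=\lceil k_0\rceil$ bounds the change by $-2\eta(\|e\|^2/8-Y)$, where

$$Y=2\|P_k\xi\|^2+\|(I-P_k)\xi\|_K+\tfrac3{2\mu_1}\|\xi\|_K^2.$$

If $\|e\|^2>16Y$ at every step, then $\|x\|^2$ starts at most $1$ and decreases without bound. Hence $\inf_i\|u^{(i)}-u^*\|^2\le16Y$, and $\mathbb EY\lesssim\varepsilon_0$.

In (b), the coordinates in $\mathcal J$ follow ordinary gradient flow and contribute $O(1/t+t^{\nu/b}/n)$. The others satisfy $|u_j|\le|\xi_j|/(1+\lambda\pi_j)$ and contribute at most $1/n$ in total. ∎

For the wave and transport equations of Section 2.2, the fixed weight attains the one-dimensional rate $n^{-2b/(2b+1)}$. The gate attains only the two-dimensional rate $n^{-2b/(2b+2)}$.

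### 5.2 Peak recovery in the SEIR model

The barrier also applies to nonlinear physics. Take a nonnegative SEIR solution with recovery rate $\gamma>0$. Observe its infected compartment $I$ at times $\Delta,2\Delta,\dots,n\Delta=T_{obs}$, where $\gamma\Delta\le1$. Assume $I\not\equiv0$ and define

$$W=\frac{T_{obs}\int_0^{T_{obs}}I^2\,dt}{\big(\int_0^\infty I\,dt\big)^2},\qquad\mathrm{SNR}=\frac1{\varsigma^2}\sum_{i=1}^nI(i\Delta)^2.$$

The denominator is finite, since $\gamma\int_0^\infty I\,dt$ is at most the population size. The number $W$ measures the observation window in units of the outbreak's duration.

**Corollary 5.2.** *Let Assumption 2.1 hold, and let the entries of each $\phi_j$ be bounded in absolute value by $A/\sqrt n$, as for a Fourier basis. Suppose*

$$1\le\mathrm{SNR}\le c\,\chi^{2(b+1)/(b-1)}\,W.$$

*With probability at least $1-C\exp(-cW^{b/(b+1)})$, every path that starts from the disease-free prediction $0$ and is $\chi$-aligned on average ends with $\|u(T)-u^*\|>\|u^*\|/4$.*

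*Proof.* The SEIR equations give $I'\ge-\gamma I$. Comparing each sample with the adjacent time intervals,

$$\Delta\sum_iI(i\Delta)\le e\int_0^\infty I\,dt,\qquad\Delta\sum_iI(i\Delta)^2\ge e^{-2}\int_0^{T_{obs}}I^2\,dt.$$

Hence $(u_j^*)^2\le A^2e^4\|u^*\|^2/W$ for every $j$. With $J=\lceil W/(2A^2e^4)\rceil$, the modes $j\ge J$ therefore carry at least half of $\|u^*\|^2$. In particular $J\le n$.

Suppose the final error is at most $\|u^*\|/4$. Then $R=\|u(T)\|_H$ satisfies $\mu_JR^2\ge\|u^*\|^2/16=\tau\,\mathrm{SNR}/16$. Put

$$m=\Big\lfloor\big(J^b\,\mathrm{SNR}/(16A)\big)^{1/(b+1)}\Big\rfloor.$$

For small $c$, the hypothesis gives $1\le m\le J$, and Assumption 2.1 then gives $k(R)\ge m$. On $\Omega_m$, Theorem 4.1 yields $\mathrm{SNR}\gtrsim\chi^pm$. This rearranges to $\mathrm{SNR}\gtrsim\chi^{p(b+1)/b}W$, which contradicts the hypothesis for small $c$. ∎

For comparison, suppose the physics leaves $M\ge2$ candidate curves, such as one for each possible onset day. Least squares over these candidates satisfies $\|\hat u-u^*\|^2\le2\langle\hat u-u^*,\xi\rangle$, so its expected squared error is $O(\tau\log M)$. It needs a signal-to-noise ratio that is logarithmic in the length of the window. Aligned training with fixed $\chi$ needs one that is at least linear.

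## 6 Conclusion

The property that gives CGGS its convergence theorem also limits what it can learn from the equation. In the kernel setting studied here, any fixed positive alignment with the data gradient returns the minimax rate to its physics-free value. Theorem 4.3 shows exactly how much alignment must be given up to recover the improvement. For individual power-law targets, Theorem 4.5 shows that a gain first becomes possible at tail exponent $2\chi b/(1+\chi)$.

**Limitations and future work.** The results concern in-sample error under Gaussian noise. They reach nonlinear networks only through Assumption 2.2, which we have not verified for any particular architecture.

We proved alignment for the rule covered by the theorem in [1]. We did not prove it for the moving-average rule with a logical penalty used in the experiments there, so our results do not contradict those experiments. That variant, minibatch methods, and methods with no uniform angle bound, such as [8, 9], are constrained by Theorem 4.1 only through the average alignment that a run actually has.

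The paths in Lemma 4.2 and Theorem 4.5(b) establish sharpness and are not proposed as practical optimizers. The boundary case $a=2\chi b/(1+\chi)$ remains open.

## References

[1] N. Golooba and W. A. Woldegerima. Resolving gradient pathology in physics-informed epidemiological models. arXiv:2603.23799, 2026.

[2] M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.

[3] N. Doumèche, F. Bach, G. Biau and C. Boyer. Physics-informed machine learning as a kernel method. COLT, 2024.

[4] L. Brogat-Motte, J. Bona-Pellissier, G. Meanti and L. Rosasco. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901, 2026.

[5] N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

[6] When does physical information help learning? Minimax rates for regression under an approximate physical law. arXiv:2612.37278, 2026.

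[7] S. Wang, Y. Teng and P. Perdikaris. Understanding and mitigating gradient flow pathologies in physics-informed neural networks. *SIAM J. Sci. Comput.* 43, 2021.

[8] T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman and C. Finn. Gradient surgery for multi-task learning. NeurIPS, 2020.

[9] Q. Liu, M. Chu and N. Thuerey. ConFIG: Towards conflict-free training of physics informed neural networks. ICLR, 2025.

[10] Y. Du et al. Adapting auxiliary losses using gradient similarity. arXiv:1812.02224, 2018.

[11] Z. Hu, K. Ho and Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

[12] P. Vernimmen and F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.

[13] G. Raskutti, M. J. Wainwright and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *J. Mach. Learn. Res.* 15, 2014.

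[14] A. Suggala, A. Prasad and P. Ravikumar. Connecting optimization and regularization paths. NeurIPS, 2018.

[15] T. Vaškevičius, V. Kanade and P. Rebeschini. The statistical complexity of early-stopped mirror descent. NeurIPS, 2020.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.* 5, 1996.
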